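# An Exact Criterion for Almost Sure Convergence of the Exploration/Selection Algorithm With Application to the ESE Procedure

Claude

*Autonomous unpublished manuscript*

***Abstract*—Destrempes, Mignotte, and Angers, extending a theorem of François, showed that the exploration/selection (E/S) algorithm converges in probability if its population size $m$ exceeds the diameter $D$ of the exploration graph and its exploration probability is $p(t)=(t+2)^{-1/\tau}$ with $\tau\ge D$. We replace this sufficient condition by an exact one, for a stronger mode of convergence. To each nonconstant fitness function on a finite, strongly connected directed graph, we attach an integer $h\le D$, computable in time polynomial in the size of the graph. For every $m\ge2$ and every schedule decreasing to zero, the current best solution is almost surely optimal from some time on, whatever the initial population, if and only if $\sum p(t)^h=\infty$ and $\sum p(t)^m<\infty$. Ties are allowed, and the exploration distributions may depend on the whole past, provided that they are bounded below. If $m>h$, $\tau>h$, and the minimizer is unique, we also find the order of the error probability up to constant factors. In contrast, deciding convergence in probability on directed graphs, with $m$ part of the input, is both NP-hard and coNP-hard.**

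***Index Terms*—Almost sure convergence, cooling schedule, exploration/selection (E/S) algorithm, generalized simulated annealing, population size, rate of convergence.**

## I. Introduction

A stochastic optimization method is easier to use when the parameters that guarantee its convergence are known. For this reason, Destrempes, Mignotte, and Angers [1] based their exploration/selection/estimation (ESE) procedure for hidden Markov random fields on the exploration/selection (E/S) algorithm of François [2]. Their convergence theorem [1, Corollary 1 and Appendix I] covers nonsymmetric exploration graphs and exploration distributions that depend on auxiliary parameters. It gives convergence in probability when $m>D$ and $p(t)=(t+2)^{-1/\tau}$ with $\tau\ge D$.

Earlier analyses rest on the theory of Freidlin and Wentzell [4] and on Trouvé's results for generalized simulated annealing [5]. François [2] described the critical height of the E/S algorithm for sufficiently large populations and gave bounds on its optimal convergence exponent. As we recall them, his papers [2], [3] already use two indices finer than $D$: the largest distance to the optimum, for the population size, and the largest distance $\ell$ to a better point, for the schedule. We claim no novelty for the role of $\ell$. For a different genetic algorithm, Cerf [6] proved convergence, possibly in finite time, above a critical population size. The stable states of a general perturbed Markov chain can be found in time cubic in the number of states [7], but that number is exponential in $m$ here.

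In this paper, we introduce an index $h\le\ell\le D$ and prove three results.

1) For every $m\ge2$ and every schedule decreasing to zero, almost sure convergence is equivalent to $\sum p(t)^h=\infty$ together with $\sum p(t)^m<\infty$. The least population size that permits it is therefore exactly $h+1$.
2) For the schedules of [1] with $\tau>h$, for $m>h$, and for a unique minimizer, the error probability has exact order $t^{-(m-\gamma)/\tau}$. The integer $\gamma$ is explicit and does not depend on $m$.
3) Unless P = NP, no polynomial-time criterion decides convergence in probability for all directed graphs and all population sizes.

The first two results allow exploration distributions that depend on the past. This matters for the ESE procedure, which remembers old parameter estimates, so that its population alone need not be a Markov chain.

Section II defines the algorithm and states the results. Section III applies them to the ESE procedure and gives an explicit stopping rule. The three theorems are proved in Appendices I–III.

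## II. Convergence of the E/S Algorithm

### A. Algorithms Considered in This Paper

Let $\mathcal G$ be a strongly connected directed graph on a finite set $A$. We write $N(a)$ for the set of out-neighbors of $a$, $d(a,b)$ for the directed distance, and $D$ for the diameter. Let $f:A\to\mathbb R$ be nonconstant, with set of minimizers $A_*$.

Fix $m\ge2$. The *leader* $\alpha(x)$ of a population $x\in A^m$ is its best component, ties being resolved in favor of the least index. We put $F(x)=f(\alpha(x))$ and
$$E=\{x\in A^m:\alpha(x)\notin A_*\}.$$
The *uniform* population $(a,\dots,a)$ is denoted by $\bar a$. A *schedule* is a deterministic nonincreasing sequence $p(t)\in(0,1)$ tending to $0$.

Step $t$ transforms $X_t$ into $X_{t+1}$ as follows.

1) **Choice of explorers**: Each index enters a set $S_t$ with probability $p(t)$, independently of the other indices and of the past.
2) **Exploration**: The individuals $l\in S_t$ move independently, according to distributions $a_{t,l}$ on $N(X_{t,l})$.
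3) **Selection**: Every other individual is replaced by $\alpha(X_t)$.

The distributions $a_{t,l}$ may depend arbitrarily on the history before step $t$. We only require them to be *admissible*: each out-neighbor has mass at least $\varepsilon$, for a fixed $\varepsilon>0$. This includes the algorithm of [1], where the distributions are positive and indexed by a finite set.

A step is *empty* if $S_t=\emptyset$, and *full* if $S_t=\{1,\dots,m\}$. Only a full step can increase $F$.

The algorithm *converges almost surely* if, from every initial population, with probability one $\alpha(X_t)\in A_*$ for all large $t$. It *converges in probability* if
$$e(t)=\max_xP(X_t\in E\mid X_0=x)\longrightarrow0 .$$
The latter is equivalent to the conclusion of [1, Corollary 1], because $X_{t+1}$ is uniform with probability at least $1-mp(t)$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\mathcal G,f,m,\varepsilon$ and the schedule. We write $u\asymp v$ for $cv\le u\le Cv$.

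### B. Depth of a Fitness Function

For $a\ne b$, let $\delta(a,b)$ be the least length of a path from $a$ to $b$ whose vertices all have fitness at least $f(b)$. If there is no such path, set $\delta(a,b)=\infty$ and $p^{\infty}=0$. For $a\notin A_*$, let $\ell(a)$ be the distance from $a$ to $\{f<f(a)\}$, and put $\ell=\max_{a\notin A_*}\ell(a)$. A nearest better point $b$ satisfies $\delta(a,b)=\ell(a)$.

Consider the linear system
$$\sum_{b\ne a}p^{\delta(a,b)}\bigl(U_p(a)-U_p(b)\bigr)=1\quad(a\notin A_*),\qquad U_p=0\ \text{ on }A_*. \tag{1}$$
Its unique solution is the mean hitting time of $A_*$ for the continuous-time chain on $A$ with rates $p^{\delta(a,b)}$. It is a rational function of $p$. Let $H(a)$ be the order of the pole of $U_p(a)$ at $p=0$. The *depth* of $f$ is
$$h=\max_{a\notin A_*}H(a). \tag{2}$$
These integers do not depend on $m$. Cramer's rule computes them in time polynomial in $|A|$.

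In that chain, the total jump rate is at most $|A|p$. The fitness never increases, and off $A_*$ it decreases at rate at least $p^\ell$. Hence
$$1\le H(a)\le h\le\ell\le D .$$
If $f$ is one-to-one, then $\delta(a,b)\ge\ell(a)$ for every $b$, so $h=\ell$.

Ties can make $h$ much smaller. If $f$ takes only two values, every point is joined to $A_*$ by jumps of rate $p$, so $h=1$. For a function on the hypercube $\{0,1\}^n$ that is constant except at its unique minimizer, we thus have $h=1$ and $\ell=D=n$.

### C. Convergence Criterion

*Theorem 1:* Consider any $m\ge2$, any schedule, and any admissible exploration distributions.

(a) The algorithm converges almost surely if and only if
$$\sum_tp(t)^h=\infty\qquad\text{and}\qquad\sum_tp(t)^m<\infty. \tag{3}$$
If the second series diverges, then with probability one the leader is nonoptimal infinitely often.

(b) If $m>h$, the algorithm converges in probability if and only if $\sum_tp(t)^h=\infty$.

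Since $h\le D$, part (b) contains the theorem of [1]. In the hypercube example, that theorem requires $m>n$ and $\tau\ge n$, whereas $m=2$ and $\tau=1$ already give almost sure convergence.

*Corollary 1:* Let $p(t)=(t+2)^{-1/\tau}$. Almost sure convergence holds if and only if $h\le\tau<m$. On a given graph, it holds for every nonconstant $f$ if and only if $D\le\tau<m$.

*Proof:* The first assertion is (3). For the second, $h=D$ when $f$ is one-to-one and the distance from its second-best point to its best point is $D$. ∎

### D. Order of the Error Probability

When $A_*=\{a_*\}$, put $M=\max_{z\in N(a_*)}f(z)$ and
$$\gamma=\max\{H(a)+1-d(a_*,a):\ a\ne a_*,\ f(a)\le M\}. \tag{4}$$
Clearly $\gamma\le h$. Taking $a\in N(a_*)\setminus\{a_*\}$ shows that $\gamma\ge1$.

*Theorem 2:* Let $m>h$ and $p(t)=(t+2)^{-1/\tau}$ with $\tau>h$. For any admissible exploration distributions, $e(t)=O(t^{-(m-h)/\tau})$. If the minimizer is unique, then, for all large $t$ and every initial population,
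$$P\bigl(\alpha(X_t)\ne a_*\bigr)\asymp t^{-(m-\gamma)/\tau}. \tag{5}$$

In particular, under these hypotheses, no admissible way of adapting the exploration distributions changes the exponent.

Both extreme values of $\gamma$ occur on the symmetric path $0,1,\dots,D$, with $D\ge3$. If the successive values of $f$ are $0,D,D-1,\dots,1$, then $\gamma=h=D$. If they are $0,1,3,4,\dots,D,2$, then $h=D-1$ and $\gamma=1$.

### E. Small Populations

For $m\le h$, Theorem 1 excludes almost sure convergence but does not decide convergence in probability. The next result shows that this remaining question is intractable.

*Theorem 3:* The following problem is NP-hard and coNP-hard. The input is an explicitly listed strongly connected directed graph, a rational fitness function with a unique minimizer, and $m$ in unary. The question is whether the algorithm with uniform exploration distributions and $p(t)=(t+2)^{-1/\tau}$ converges in probability for all sufficiently large $\tau$.

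## III. Application to the ESE Procedure

### A. Choice of the Internal Parameters

The ESE procedure is an E/S algorithm on a complete graph [1, Section II-D], so that $h=1$.

*Corollary 2:* On a complete graph, let $f$ be nonconstant, $m\ge2$, and $p(t)=(t+2)^{-1/\tau}$. Convergence holds in probability if and only if $\tau\ge1$, and almost surely if and only if $1\le\tau<m$. For $\tau>1$, we have $e(t)\asymp t^{-(m-1)/\tau}$, whatever the number of minimizers.

*Proof:* Only the lower bound on $e(t)$ remains to be shown. Put $p=p(t)$. For $t-1/p\le s<t$, consider the event that $X_s$ is uniform and optimal, step $s$ moves every individual to a nonoptimal point, and all later steps before $t$ are empty. For large $t$, each of these disjoint events has probability at least $cp^m$. ∎

Thus the limit stated to hold with probability 1 in [1, Section II-D] must be read as a limit in probability. With the values $m=\tau=3$ used there, an indefinitely continued run loses the optimum infinitely often. Taking $m=4$ with the same schedule makes the leader optimal from some time on.

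### B. An Explicit Stopping Rule

In [1], the stopping time is chosen empirically because the available error bound has unknown constants. The classical fitness-level argument [8] gives an explicit, though conservative, bound.

*Proposition 1:* Let $n_f$ be the number of nonminimal values of $f$. For $0\le s<t$,
$$e(t)\le\sum_{u=s}^{t-1}p(u)^m+\exp\Bigl(n_f-\tfrac12\Bigl\lfloor\frac{t-s}{\ell}\Bigr\rfloor(\varepsilon p(t))^{\ell}\Bigr). \tag{6}$$

*Proof:* Take $n=\lfloor(t-s)/\ell\rfloor$ disjoint windows of $\ell$ steps in $[s,t)$. Call a window successful if its initial leader is optimal, or if that individual explores along a shortest path to a better point during the window. Given the past, this has probability at least $q=(\varepsilon p(t))^\ell$. The number $Z$ of successes therefore satisfies $\mathbb Ee^{-Z}\le e^{-nq/2}$, and $P(Z<n_f)\le e^{n_f-nq/2}$. If $Z\ge n_f$ and no step in $[s,t)$ is full, then $X_t\notin E$. ∎

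One may stop as soon as the right side of (6) is below the desired error level for some $s$.

## IV. Conclusion

Two series decide almost sure convergence of the E/S algorithm, for every population size $m\ge2$ and every schedule decreasing to zero. For $m>h$, $\tau>h$, and a unique minimizer, the same system (1) determines the order of the error. We have not determined that order at $\tau=h$, or for several minimizers on a general graph. Nor have we determined the optimal exponent over schedules that depend on the horizon. Our proof of Theorem 3 uses nonsymmetric graphs and leaves the symmetric case open.

## Appendix I

We prove Theorem 1 after three lemmas.

We use the Markov chain forest formula [4, Ch. 6], [9]. Consider a chain on a finite set $E\cup\{\partial\}$, where $\partial$ is absorbing and accessible from every state. Give each directed forest the product of the transition probabilities of its arcs as weight. The expected number of visits to $y$ from $x$ is
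$$G(x,y)=\frac{\text{weight of spanning forests with roots }\partial,y\text{ in which }x\text{ leads to }y}{\text{weight of spanning trees with root }\partial}. \tag{7}$$
With rates in place of probabilities, (7) gives mean occupation times in continuous time. Only off-diagonal entries occur. Changing them by bounded factors therefore changes $G$ by a bounded factor.

*Lemma 1:* Let $Q$ be the transition matrix of such a chain, and put $g_y=G(y,y)$. Let $(Y_n)$ be an adapted process started at $x\in E$. Suppose that, given the past, its probability of moving to each $z\ne Y_n$ is within a factor $\kappa$ of $Q(Y_n,z)$. Then its absorption time $T$ satisfies
$$P(T>n)\le C\sum_{y\in E}\frac{G(x,y)}{g_y}e^{-cn/g_y}\qquad(n\ge0), \tag{8}$$
$$P(T>n)\ge c\,\frac{G(x,y)}{g_y}\qquad(y\in E,\ 0\le n<cg_y). \tag{9}$$
Here the constants depend only on $\kappa$ and $|E|$.

*Proof:* Let $N_y$ be the number of visits to $y$, and $\mu(y)=\mathbb EN_y$. Accessibility of $\partial$ gives $T$ a geometric tail, so $\mu$ is finite. We use the standard averaging argument for controlled chains. Define $\bar Q(y,z)$ as the expected number of transitions from $y$ to $z$, divided by $\mu(y)$. If $\mu(y)=0$, use the row of $Q$.

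The off-diagonal entries of $\bar Q$ are within a factor $\kappa$ of those of $Q$, and $\mu=\mathbf 1_{\{x\}}+\mu\bar Q$ on $E$. So $\mu$ is a row of the Green function of $\bar Q$, and (7) gives $\mathbb EN_y\asymp G(x,y)$.

This estimate also applies conditionally at any stopping time. At the first visit to $y$, it yields
$$\mathbb E(N_y\mid N_y>0)\asymp g_y,\qquad P(N_y>0)\asymp G(x,y)/g_y .$$
At every visit, the conditional mean number of remaining visits is at most $Cg_y$. Repeated use of Markov's inequality gives $P(N_y>n\mid N_y>0)\le Ce^{-cn/g_y}$. Since $T=\sum_yN_y$, a union bound proves (8).

The same tail bound gives $\mathbb E(N_y^2\mid N_y>0)\le Cg_y^2$. By the Paley–Zygmund inequality, $P(N_y\ge cg_y\mid N_y>0)\ge c$, which proves (9). ∎

Call a step *censored* if it is conditioned not to be full. Since each $S_t$ is independent of the past, conditioning on the absence of full steps in a time interval simply makes each step of that interval censored. Censored steps cannot lose optimality of the leader, so we merge the populations outside $E$ into an absorbing state $\partial$.

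Let $Q_p$ be the censored transition matrix for a constant probability $p$ and uniform exploration distributions. Let $G_p$ be its Green function and $T_p(x)=\sum_yG_p(x,y)$. For small $p$, any admissible censored step with exploration probability in $[p,4p]$ has transition probabilities within a constant factor of $Q_p$.

*Lemma 2:* For small $p$ and $a\notin A_*$, we have $T_p(\bar a)\asymp p^{-H(a)}$. Moreover, with $d(x,a)=\min_ld(x_l,a)$, every $x\in E$ satisfies
$$T_p(x)\le C+C\sum_{a\notin A_*,\ f(a)\le F(x)}p^{\,d(x,a)-H(a)}\le Cp^{-h}. \tag{10}$$

*Proof:* Cut the censored trajectory into *rounds*, each ending with its first empty step. Every round ends at a uniform population. The lengths of the rounds are independent and identically distributed, with bounded mean. For fixed $k$, a round contains at least $k$ explorations with probability $O(p^k)$, because at least $k$ of them must then occur within its first $k$ steps.

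Suppose that a round leads from $x$ to $\bar b$. Since $F$ does not increase, all points occupied during the round have fitness at least $f(b)$. Tracing the ancestry of the final leader gives a walk from some $x_l$ to $b$, through occupied points, whose arcs correspond to distinct explorations. The round therefore has probability $O(p^{d(x,b)})$. If $x=\bar a$ with $a\ne b$, it has probability $O(p^{\delta(a,b)})$.

Conversely, from $\bar a$, let individual 1 alone explore along a path realizing $\delta(a,b)$, and let the next step be empty. Every individual stays on that path, and individual 1 wins ties, so the result is $\bar b$. This has probability at least $cp^{\delta(a,b)}$.

The chain observed at the ends of rounds thus has off-diagonal probabilities $\asymp p^{\delta(a,b)}$. By (7), the mean number of rounds from $\bar a$ to $A_*$ is $\asymp U_p(a)$. The absorption time lies between the number of these rounds and their total length, so Wald's identity gives the first assertion. Conditioning on the end of the first round gives (10). ∎

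*Lemma 3:* There are $p_0>0$ and functions $\phi_p^\pm:A^m\to[0,C]$, vanishing off $E$ and Lipschitz in $p\in(0,p_0]$, with the following properties. Every admissible censored step $x\to X'$, with $x\in E$ and exploration probability $p$, satisfies
$$\mathbb E\phi_p^+(X')\le\phi_p^+(x)-p^h,\qquad\mathbb E\phi_p^-(X')\ge\phi_p^-(x)-p^h. \tag{11}$$
Also, $\phi_p^-(\bar b)\ge c$ whenever $H(b)=h$.

*Proof:* We adapt Blackwell's argument on rational value functions [10]. The admissible distributions on each $N(a)$ form a polytope. The law of a step is affine in each of the $m$ distributions, so it suffices to prove (11) when they are all vertices of their polytopes.

A *policy* assigns an $m$-tuple of such vertices to each $x\in E$. There are finitely many policies. Under each one, the mean absorption time from $x$ is rational in $p$, and it is $\asymp T_p(x)$ by (7). Finitely many rational functions have a fixed order near $0^+$. Hence one policy maximizes the sum over $x$ of these times for all small $p$. Let $u_p^+$ be its vector of mean times.

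Suppose that some choice of vertices at $x$ gave $1+\mathbb Eu_p^+(X')=u_p^+(x)+\eta$ with $\eta>0$. Adopting this choice at $x$ would give a policy with mean times $u_p^++\eta G'(\cdot,x)$, where $G'$ is its Green function. This contradicts maximality. Thus $1+\mathbb Eu_p^+(X')\le u_p^+(x)$ for all choices. A minimizing policy gives $u_p^-$ with the reverse inequality.

Set $\phi_p^\pm=p^hu_p^\pm$. By Lemma 2, these rational functions are bounded near $0$, hence Lipschitz there, and $\phi_p^-(\bar b)\ge c$ when $H(b)=h$. ∎

*Proof of Theorem 1:* We treat sufficiency first, and then the necessity of each condition.

*1) Sufficiency:* Choose $t_0$ with $p(t_0)\le p_0$. For $t\ge t_0$, put $\psi_t=\mathbf 1_E+\phi^+_{p(t)}$ and $\Delta_t=p(t)-p(t+1)$. Then $\mathbf 1_E\le\psi_t\le C\mathbf 1_E$ and $\psi_{t+1}\le(1+C\Delta_t)\psi_t$. Step $t$ is full with probability $p(t)^m$ and is censored otherwise. By (11),
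$$\mathbb E\psi_{t+1}(X_{t+1})\le(1+C\Delta_t)\bigl(1-cp(t)^h\bigr)\,\mathbb E\psi_t(X_t)+Cp(t)^m .$$
Write $\Lambda(s,t)=\sum_{u=s}^{t-1}p(u)^h$. Since $\sum\Delta_t\le1$, iteration gives
$$e(t)\le Ce^{-c\Lambda(t_0,t)}+C\sum_{s=t_0}^{t-1}p(s)^{m-h}\,p(s)^he^{-c\Lambda(s+1,t)}. \tag{12}$$

The weights $p(s)^he^{-c\Lambda(s+1,t)}$ have bounded sum, by comparison with an integral. If $\sum p(t)^h=\infty$, each weight tends to $0$ as $t\to\infty$. If also $m>h$, then $p(s)^{m-h}\to0$, and so $e(t)\to0$.

Conditions (3) force $m>h$. They also imply that almost surely only finitely many steps are full. Then $F(X_t)$ is eventually nonincreasing, hence eventually constant. Since $e(t)\to0$, its limit is $\min f$ almost surely.

*2) Necessity of the second condition:* Suppose that $\sum p(t)^m=\infty$. Divide time into consecutive blocks $I_k$ with $1\le\sum_{I_k}p(t)\le2$, and put $\beta_k=\sum_{I_k}p(t)^m$. Since $p(t)\le p(0)<1$, a block has only empty steps with probability at least $c$. Likewise, given the past:

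- with probability at least $c$, its only exploration is a prescribed move of individual 1;
- with probability at least $c\beta_k$, its only nonempty step is full and makes prescribed moves.

Consider the $D+2$ blocks ending with $I_k$. Suppose that the leader $a$ at their start is optimal, and choose a shortest path from $a$ to $A\setminus A_*$. Let the first block be empty. During the next $D-1$ blocks, let individual 1 alone follow all arcs of the path but the last, one per block, with unused blocks empty. This individual remains optimal and therefore remains the leader. Let the next block be empty, and let the whole population take the last arc during $I_k$.

This shows that, whatever the past, $E$ is visited during these blocks (endpoints included) with probability at least $c\beta_k$. The series $\sum\beta_k$ diverges along some residue class modulo $D+2$. By the conditional Borel–Cantelli lemma, $E$ is almost surely visited infinitely often.

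*3) Necessity of the first condition:* Suppose that both series in (3) converge. Start from $\bar b$ with $H(b)=h$, and fix a large $t_1$. With positive probability, all steps before $t_1$ are empty and no later step is full. Conditionally on this event, Lemma 3 gives, for all $t\ge t_1$,
$$\mathbb E\phi^-_{p(t)}(X_t)\ge c-\sum_{u\ge t_1}p(u)^h-Cp(t_1)\ge c/2 .$$
Since $\phi_p^-\le C\mathbf 1_E$, we get $\liminf e(t)>0$, and both modes of convergence fail. Together with 2), this completes (a). It also completes (b), because for $m>h$ the convergence of the first series implies that of the second. ∎

## Appendix II

*Proof of Theorem 2:* Let $t$ be large and put $p=p(t)$. Since $\tau>h\ge1$, we have $p(s)\in[p,4p]$ for $t/4\le s\le t$, and $tp^h$ grows as a positive power of $t$. Splitting the sum in (12) at $t/2$ gives $e(t)=O(p^{m-h})$.

Now assume that $A_*=\{a_*\}$. We apply Lemma 1, with $Q=Q_p$, to censored steps in $[t/4,t)$, continuing the process with $Q_p$ after time $t$. By (10), $1\le g_y\le Cp^{-h}=o(t)$ for every $y\in E$.

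*1) Lower bound:* Let $a$ attain the maximum in (4), and put $k=d(a_*,a)$. By Lemma 2, some $y$ has $G_p(\bar a,y)\ge cp^{-H(a)}$.

From $\bar a_*$, let individual 1 follow a shortest path to $a$. The others do not explore until its last move, at which they all move to an out-neighbor of $a_*$ of fitness $M$. Let the next step be empty. Since $f(a)\le M$, these $k+1$ steps produce $\bar a$. They have probability at least $cp^{m+k-1}$.

For each integer $0\le n<cg_y$, consider the event that:

- $X_{t-n-k-1}=\bar a_*$, and the steps just described follow;
- no step in $[t-n,t)$ is full;
- $X_t\in E$.

The probability that $X_{t-n-k-1}=\bar a_*$ tends to $1$, uniformly in $n$. The second requirement has probability at least $1-Cp^{m-h}$. By (9), the event has probability at least $cp^{m+k-1}G_p(\bar a,y)/g_y$.

These events are disjoint, because their last full steps before $t$ differ. There are at least $cg_y$ of them. Hence
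$$P(X_t\in E)\ge cp^{m+k-1-H(a)}=cp^{m-\gamma}.$$

*2) Upper bound:* The right side of (8), summed over $n\ge0$, is at most $CT_p(x)$. It is also at most $Ce^{-cnp^h}$, since $G_p(x,y)\le g_y$. Decomposing according to the last full step in $[t/2,t)$, if there is one, we obtain
$$P(X_t\in E)\le Ce^{-ctp^h}+C\sum_{x\in E}T_p(x)\max_{t/2\le s<t}P(\text{step }s\text{ is full},\ X_{s+1}=x). \tag{13}$$

Fix $x$ and $s$. We split the last event into three cases.

In the first case, the $h$ steps preceding $s$ contain at least $h$ explorations. Together with the full step, this has probability $O(p^{m+h})$. By (10), its contribution to (13) is $O(p^m)$.

Otherwise, one of those steps is empty. Let $r\in(s-h,s]$ be the time just after the last such step, so that $X_r$ is uniform. In the second case, $X_r\ne\bar a_*$. The contribution is then at most $Cp^{m-h}\max_{t/4\le u\le t}e(u)$.

In the third case, $X_r=\bar a_*$ and exactly $k$ explorations occur in $[r,s)$, for some $k<h$. Together with the full step, this has probability $O(p^{m+k})$. Since $k<m$, some individual does not explore in $[r,s)$ and stays at $a_*$. Its move at step $s$ ensures that $F(x)\le M$. Moreover, $d(a_*,x_l)\le k+1$ for all $l$. Thus, for every $a$ in the sum (10),
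$$d(x,a)-H(a)\ge d(a_*,a)-k-1-H(a)\ge-k-\gamma .$$
So $T_p(x)\le Cp^{-k-\gamma}$ whenever this case is possible, and its contribution is $O(p^{m-\gamma})$.

Altogether,
$$e(t)\le Cp^{m-\gamma}+Cp^{m-h}\max_{t/4\le u\le t}e(u).$$
Since $m-h\ge1$, a bound $e(t)=O(p(t)^j)$ implies $e(t)=O(p(t)^{\min(j+1,m-\gamma)})$. Starting from $j=0$, finitely many iterations prove (5). ∎

## Appendix III

We prove Theorem 3 by reduction from the NP-complete set cover problem [11]. Let $Z_1,\dots,Z_n$ cover $\{1,\dots,k\}$, let $\rho$ be the least size of a subcover, and let $1\le r\le n$. The question is whether $\rho\le r$. Put
$$\nu=k+n,\quad\lambda=100\nu^3,\quad m=3\nu^2\lambda,\quad L=\sum_{j=1}^k(k+j)\lambda,\quad B=(k+1)m+L .$$

The graph has the following principal vertices:

- $u_j$ and $w_j$ for $0\le j\le k$, with $f(u_j)=j\lambda-1$ and $f(w_j)=(j+1)\lambda$; we write $b=u_0$;
- $v_i$ for $1\le i\le n$, with $f(v_i)=\lambda-i/(n+1)$;
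- $o$, with either $f(o)=-3/2$ or $f(o)=-1/2$.

A *ramp* of length $q$ from $a$ is a directed path whose $q-1$ inner vertices are new and have fitness $f(a)+1,\dots,f(a)+q-1$. We add:

- the arcs $u_j\to w_j$, called *lifts*;
- a ramp of length $\lambda$ from $w_0$ to each $v_i$;
- a ramp of length $(k+j)\lambda$ from $v_i$ to $u_j$, whenever $j\in Z_i$;
- the *slide*, a path of length $(k+2)m$ from $w_k$ to $o$, whose new inner vertices have strictly decreasing fitness in $((k+1)\lambda-1,(k+1)\lambda)$;
- the *back ramp*, a ramp of length $K$ from $o$ to $b$;
- *return arcs*, from each inner vertex of the back ramp to $o$, and from every other vertex except $b,o$ to $b$.

Here $K=B+(r+\frac12)\lambda$ if $f(o)=-1/2$, and $K$ is smaller by $m-1$ if $f(o)=-3/2$. The graph is strongly connected and has polynomial size. Its two best points are $b$ and $o$. Only lifts increase $f$ by more than $1$.

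For populations $x\ne y$, let $V_1(x,y)$ be the least number of explorers in a step from $x$ to $y$, or $\infty$ if there is no such step. A *pause* is a uniform population other than $\bar b$ and $\bar o$. The *reduced cost* of $x\to y$ is $V_1(x,y)-1$ if $x$ is a pause, and $V_1(x,y)$ otherwise. It is nonnegative. Let $R_b$ be the least reduced cost of a path from $\bar b$ to $\bar o$, and $R_o$ that of a path from $\bar o$ to $\bar b$.

The ancestry argument of Lemma 2 gives the following fact.

(P) If a pause $\bar a$ leads to a different pause $\bar a'$ with no full step, then some walk from $a$ to $a'$ avoids $b$ and $o$ and contains an arc along which $f$ does not increase.

*Lemma 4:* $B+(\rho-\frac14)\lambda\le R_b\le B+\rho\lambda$.

*Proof:* For the upper bound, fix a minimum cover and assign each $j$ to a set of that cover containing it. Move the whole population to $w_0$, and count time from there. Individuals on ramps will advance at every step. The others are called idle.

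For each $Z_i$ in the cover, send one individual toward $v_i$ at time $2i$. It arrives and becomes the leader at time $\lambda+2i$. One step later, all idle individuals are at $v_i$. At that time, send one of them toward $u_j$ for each $j$ assigned to $Z_i$.

The arrivals at $u_1,\dots,u_k$ occur in this order, at least $\lambda-2n\ge3$ steps apart. Individuals inside ramps never lead: their fitness always exceeds $\lambda$, and from the arrival at $u_1$ on it exceeds $(k+1)\lambda$. Each $u_j$ becomes the leader when it is reached. One step later, all idle individuals are there, and we let them take the lift together.

We thus reach $\bar w_k$ with at most $(k+1)m+\rho\lambda+L$ explorations. The slide can then be descended at zero reduced cost, by alternating single explorations and empty steps.

For the lower bound, take an optimal path with no repeated population, and realize each step with the least number of explorers. Stop as soon as some individual is at $o$, or all individuals have fitness above $(k+1)\lambda-1$. Let $J$ be the number of explorations made, and $\Pi$ the number of pauses strictly before the stop. Then
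$$J-\Pi\le R_b\le B+n\lambda .$$

None of these pauses lies on the slide or on the back ramp. So the arc provided by (P) must be the last arc of a ramp into some $v_i$ or $u_j$. A walk avoiding $b$ and $o$ contains at most two such arcs. Hence a stretch without full steps contains at most three pauses. There is none before the first full step, so $\Pi\le3J/m$.

It follows that $J\le2(B+n\lambda)\le2(k+2)m$, and then $\Pi\le6(k+2)\le\lambda$. Since $L\le2k^2\lambda$,
$$J\le(k+1)m+2\nu^2\lambda<(k+2)m. \tag{14}$$
In particular, the slide has not been crossed. Every individual has therefore risen from fitness $-1$ to above $(k+1)\lambda-1$.

Selection never increases the fitness of an individual. One that omits lift $j$ must cross the interval $[j\lambda,(j+1)\lambda-1]$ by increments of at most $1$, so it explores at least $\lambda-1$ times. If $\sigma$ individuals omit some lift, then $J\ge(k+1)m+\sigma(\lambda-k-2)$. By (14), $\sigma\le4\nu^2<m$.

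Some individual thus takes every lift, and every $u_j$ is visited. For each $j\ge1$, all arcs of a ramp from some $v_i$ to $u_j$ have been used, as have all arcs of the ramp from $w_0$ to this $v_i$. The corresponding sets $Z_i$ form a cover. Counting explorations on lifts and on ramps separately,
$$J\ge(k+1)(m-\sigma)+L+\rho\lambda .$$
Therefore $R_b\ge B+\rho\lambda-4\nu^3-6(k+2)\ge B+(\rho-\frac14)\lambda$. ∎

*Lemma 5:* $B+(r+\frac12)\lambda-1\le R_o\le B+(r+\frac12)\lambda$.

*Proof:* For the upper bound, let individual 1 cross the back ramp. If $f(o)=-3/2$, let all the others move to its first inner vertex during the last step of the crossing. An empty step then produces $\bar b$.

For the lower bound, stop an optimal path without repetitions at its first uniform population, after $\bar o$, that is not located at an inner vertex of the back ramp. Suppose that $q$ full steps have occurred. The ramp has been crossed, so at least $K$ steps were nonempty, and at least $K+(m-1)q$ explorations were made.

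The first pause requires a full step, since its fitness exceeds $f(o)$. By (P), each further pause requires another one. Hence $R_o\ge K+(m-2)q$. If $f(o)=-3/2$, then $o$ is the unique minimizer and $q\ge1$. The claim follows in both cases. ∎

*Proof of Theorem 3:* With uniform exploration, the off-diagonal transition probabilities are $\asymp p^{V_1(x,y)}$. The chain is irreducible. Indeed, $\bar a_*$ is accessible from every population, and any $y$ is reached from $\bar a_*$ by letting individual $l$ leave along a shortest path at time $D-d(a_*,y_l)$.

Let $W(x)$ be the least $V_1$-cost of a spanning tree of $A^m$ directed toward $x$, and let $\mathcal W_*$ be the set of minimizers of $W$. We use two known facts. At constant $p$, the stationary probability of $x$ is $\asymp p^{W(x)-\min W}$ [4, Ch. 6]. By Trouvé's theorem [5], [1, Theorem 1], there is a finite $H_1$ such that $P(X_t\in\mathcal W_*)\to1$ for every schedule with $\sum p(t)^{H_1}=\infty$. This includes all large $\tau$.

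Nonuniform populations have stationary mass at most $mp$. The leader leaves $\{b,o\}$ only at a full step, and the return arcs bring it back with probability at least $\varepsilon p$ at each step. The pauses therefore have stationary mass at most $p^{m-1}/\varepsilon$. Hence $\mathcal W_*\subset\{\bar b,\bar o\}$.

A tree directed toward $\bar o$ contains a path from $\bar b$, and one arc out of each of the $|A|-2$ pauses. Its cost is thus at least $|A|-2+R_b$. Conversely, every population leads to $\bar b$ or $\bar o$ at zero reduced cost, by empty steps and at most one return arc. So an optimal path extends to a tree at no further reduced cost. The same argument applies to $\bar b$, and
$$W(\bar o)=|A|-2+R_b,\qquad W(\bar b)=|A|-2+R_o .$$

By Lemmas 4 and 5, $\mathcal W_*=\{\bar o\}$ if $\rho\le r$, and $\mathcal W_*=\{\bar b\}$ otherwise. When $f(o)=-3/2$, the minimizer is $o$, and convergence for all large $\tau$ is equivalent to $\rho\le r$. When $f(o)=-1/2$, the minimizer is $b$, and it is equivalent to $\rho>r$. ∎
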